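# Safe Model-Free Tracking for Network Optimization: The Price of an Unknown Drifting Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a logarithmic factor, how much a deterministic controller must lose when it optimizes a drifting linear network without a model and without ever violating a constraint. The network has $n$ inputs, divided among subsystems of dimension at most $d$. One output measurement is available per step, and $\varepsilon$ bounds both its error and the per-step drift of the problem. The cost and constraints are convex and Lipschitz in the output, Slater's condition holds uniformly with multiplier bound $\Lambda$, and a strictly feasible neighborhood is known at the start.

For small $\varepsilon$, we construct a deterministic controller whose inputs, probes included, are all feasible. After a transient, they are all within $O(\Lambda n\sqrt d\,\varepsilon)$ of the optimal cost. In the worst case, every controller that stays feasible loses $\Omega(\Lambda n\varepsilon)$, even if it is randomized, and every deterministic one loses $\Omega(\Lambda n\sqrt{d/\log n}\,\varepsilon)$. With a model the loss is $\Theta(\Lambda\varepsilon)$, so for bounded $d$ the price of having none is a factor of order exactly $n$.

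Feasibility extends to smooth nonlinear networks under a constraint qualification, and the loss remains linear in $\varepsilon$ under a Polyak–Łojasiewicz condition. The controller is centralized, and we do not bound its computation time.

## I. Introduction

Consider a network whose output depends on its input through
$$y^{(k)}(x)=C^{(k)}x+w^{(k)},\qquad k=0,1,\dots,$$
where $C^{(k)}$ and $w^{(k)}$ are unknown and drift slowly. At each step the operator applies one input and measures the output. The aim is to keep a cost near its current minimum while respecting limits on the output, such as voltage limits in a distribution feeder.

Chen, Bernstein, Devraj and Meyn [1] proposed to do this with a primal-dual method that estimates gradients from sinusoidal probes. They gave preliminary tracking bounds relative to the saddle point of a regularized Lagrangian. Their work raises a basic question. *Can a controller without a model track the original constrained problem, never violating a constraint, nearly as well as a controller that has one?*

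Two obstacles stand in the way. Let $\varepsilon$ bound the measurement error and the per-step drift.

The first obstacle is that exploration conflicts with safety. A dither of amplitude $a$ forces the operating point a distance $a$ away from an active constraint, and it resolves slopes only to accuracy $\varepsilon/a$. The resulting loss is of order $\sqrt\varepsilon$ (Remark 3). We avoid it by letting the probes fill the set of inputs that are feasible and nearly optimal. This set may be very thin in some directions, but the model is needed only on a fixed dilation of the same set.

The second obstacle is that the network moves while it is being identified. A sweep takes about $n$ steps, so its measurements are out of date by about $n\varepsilon$. Extrapolating from them can amplify this error by a further $\sqrt n$. We show that the product structure of the input set reduces this amplification to $\sqrt d$, where $d$ is the dimension of the largest subsystem. We also show that the factor $\sqrt d$ is necessary, up to a logarithm.

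The table gives the worst-case long-run cost gap among controllers that never violate a constraint. It concerns affine networks under Assumptions 1–4, with $\varepsilon$ small.

| Controller | Upper bound | Lower bound |
|---|---|---|
| Model revealed after each step | $O(\Lambda\varepsilon)$ | $\Omega(\Lambda\varepsilon)$ |
| Model-free, bounded $d$, randomization allowed | $O(\Lambda n\varepsilon)$ | $\Omega(\Lambda n\varepsilon)$ |
| Model-free, any $d$, deterministic | $O(\Lambda n\sqrt d\,\varepsilon)$ | $\Omega(\Lambda n\sqrt{d/\log n}\,\varepsilon)$ |

The upper bounds hold at every step after a transient. They do not depend on the number of outputs or constraints, except through $\Lambda$ and $\varepsilon$. They need no regularization, no strong convexity and no smoothness of the cost. They are attained deterministically, so for bounded $d$ random exploration cannot improve the order. The same algorithm also handles smooth nonlinear networks, a case left open in [1] (Theorem 2).

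### Literature Review

The method of [1] builds on the model-based feedback scheme of [2]. Later model-free schemes include [3] and [4]. Robert and Bianchin [5] allow both drift and bounded oracle errors. For smooth unconstrained problems, they bound the expected gradient norm at the best iterate by $O(\sqrt{n\varepsilon})$.

Zeroth-order methods whose samples are all feasible appear in [6]–[8], for constraints that do not change with time. The closest work on changing constraints is by Hamoud, Usmanova and Levy [9], whose drift condition we adopt. They obtain zero violation, but the whole constraint function is revealed after each step, as in the first row of the table. We know of no earlier matching bounds when a drifting constraint is seen only through inexact measurements at the applied inputs.

Several ideas below are borrowed. Exploring within the set of nearly optimal actions is the principle of phased elimination in linear bandits; see [10], and [11] for barycentric spanners. Local models on a trust region are standard in derivative-free optimization [12]. Worst-case identification of slowly varying systems was studied in [13], [14]. The symmetrization step in Section IV-A follows a pattern common in learning theory, as in [15]. The random polytopes in Section V follow Gluskin [16], and their use was suggested by Szarek's spaces without good bases [17].

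*Organization.* Section II sets up the problem, and Section III gives the controller. Section IV proves the upper bounds and Section V the lower bounds. Section VI discusses optimal power flow, and Section VII lists what remains open.

## II. Network Optimization Framework

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N\subset\mathbb R^n$. Each $\mathcal X_i$ is a known convex body (a compact convex set with nonempty interior) of dimension at most $d$.

Outputs lie in $\mathbb R^m$, with an arbitrary norm $\|\cdot\|$. Inputs carry any norm $|\cdot|$ in which $\mathcal X$ has diameter at most one. Write
$$B(z,r)=\{x\in\mathcal X:|x-z|\le r\},\qquad \|h\|_K=\max_{x\in K}\|h(x)\|.$$

The problem at step $k$ is
$$\min_{x\in\mathcal X}\ F^{(k)}(x):=f^{(k)}(x,y^{(k)}(x))\quad\text{subject to}\quad G^{(k)}(x):=g^{(k)}(x,y^{(k)}(x))\le0. \tag{1}$$
Several constraints, including time-varying limits on the inputs, are combined by taking their maximum. Let $F^{(k)}_*$ be the optimal value, and put $\operatorname{gap}^{(k)}(x)=F^{(k)}(x)-F^{(k)}_*$.

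At step $k$ the controller applies $x^{(k)}\in\mathcal X$. It then receives $f^{(k)}$, $g^{(k)}$ and a measurement $\hat y^{(k)}$. It is never told the map $y^{(k)}$. The constants in Assumptions 1–4 are known to it.

**Assumption 1.** The functions $f^{(k)},g^{(k)}:\mathcal X\times\mathbb R^m\to\mathbb R$ are continuous, jointly convex and 1-Lipschitz in $y$. From one step to the next, each changes by at most $\varepsilon>0$ at every point.

**Assumption 2.** The map $y^{(k)}$ is differentiable. Let $y^{(k)}_z$ be its affine tangent map at $z$. For all $x,z\in\mathcal X$,
$$\|y^{(k)}(x)-y_z^{(k)}(x)\|\le L|x-z|^2,\qquad \|y_z^{(k+1)}-y_z^{(k)}\|_{\mathcal X}\le\varepsilon,\qquad \|\hat y^{(k)}-y^{(k)}(x^{(k)})\|\le\varepsilon .$$

Affine networks have $L=0$. The drift and the errors may be adversarial.

**Assumption 3.** There are $\gamma>0$ and $\Lambda\ge1$ with the following property. For every $k$, every $x$ feasible at step $k$ and every $t\in[0,\gamma]$, some $x'\in B(x,t/\gamma)$ satisfies
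$$G^{(k)}(x')\le-t,\qquad F^{(k)}(x')\le F^{(k)}(x)+\Lambda t.$$

For affine networks this is a uniform Slater condition. It holds if at each step some $\bar x$ has $G^{(k)}(\bar x)\le-\gamma$ and $\operatorname{gap}^{(k)}(\bar x)\le\Lambda\gamma$: take $x'=x+(t/\gamma)(\bar x-x)$. The constant $\Lambda$ plays the role of the bound on the dual variables in [1].

**Assumption 4.** There are known $z_0\in\mathcal X$ and $r_0\in(0,1]$ such that $G^{(0)}\le-\gamma$ on $B(z_0,r_0)$.

## III. Safe Model-Free Method

The controller relies on the following exploration signal, which is constructed in Section IV-A. Let $q$ be the power of two in $[10^4n,\,2\cdot10^4n)$, and set $T=2q$. No constant in this paper has been optimized.

**Theorem 1.** *There is an absolute constant $C_1$ such that $\Gamma:=C_1n\sqrt d$ satisfies $\Gamma\ge T$ and has the following property. Every convex body $K\subset\mathcal X$ contains points $p_1,\dots,p_T$ such that, for all affine maps $h_1,\dots,h_T:\mathbb R^n\to\mathbb R^m$,*
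$$\max_t\|h_t(p_t)\|\le1\ \text{ and }\ \max_t\|h_{t+1}-h_t\|_{\mathcal X}\le1\quad\Longrightarrow\quad\|h_T\|_K\le\Gamma. \tag{2}$$

The drift alone moves $h_t$ by up to $T-1$ during the sweep. For bounded $d$, the theorem therefore says that extrapolating from the probes to all of $K$ costs only a constant factor, whatever the shape of $K$.

Divide time into epochs $I_j=\{jT,\dots,(j+1)T-1\}$, and define
$$\delta=15\Gamma\varepsilon,\qquad \bar\rho=\sqrt{\varepsilon/(9L)},\qquad \rho_j=\min\{(3/2)^jr_0,\ \bar\rho\},$$
with $\bar\rho=\infty$ if $L=0$. We assume that $\varepsilon$ is small enough that
$$36\,\delta\le\gamma\rho_0. \tag{3}$$

---

**Safe Model-Free Algorithm**

Start from $K_0=B(z_0,\rho_0)$. In epoch $j$:

**[S1] (exploration):** Apply, in order, the points $p_1,\dots,p_T$ that Theorem 1 gives for $K_j$. Call the measurements $\hat y_1,\dots,\hat y_T$.

**[S2] (model fit):** Find affine maps $\tilde y_1,\dots,\tilde y_T$ with
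$$\|\tilde y_t(p_t)-\hat y_t\|\le2\varepsilon,\qquad \|\tilde y_{t+1}-\tilde y_t\|_{\mathcal X}\le\varepsilon .$$
With $k$ the last step of $I_j$, set
$$\hat F_j(x)=f^{(k)}(x,\tilde y_T(x)),\qquad \hat G_j(x)=g^{(k)}(x,\tilde y_T(x)),\qquad D_j=\mathcal X\cap(2K_j-K_j).$$

**[S3] (center update):** Choose
$$z_{j+1}\in\arg\min\{\hat F_j(x):x\in D_j\cap B(z_j,\rho_j/2),\ \hat G_j(x)\le-8\delta\}.$$

**[S4] (next exploration set):** Set
$$K_{j+1}=\{x\in D_j\cap B(z_{j+1},\rho_{j+1}):\ \hat G_j(x)\le-\delta,\ \hat F_j(x)\le\hat F_j(z_{j+1})+17\Lambda\delta\}.$$

---

**Remark 1.** Every applied input is a probe. The guarantees below therefore cover the exploration itself, and not only a nominal setpoint.

**Remark 2.** Steps [S2] and [S3] are convex programs. The signal in [S1] is a fixed function of $K_j$, but its existence is proved by a probabilistic argument, and we give no efficient way to compute it. The tracking analysis uses only (2) and $\Gamma\ge T$, so other signals may be substituted. For example, a 2-approximate barycentric spanner of $\{(1,x):x\in K\}$, computable by linear optimization over $K$ [11], satisfies (2) with $T=n+1$ and $\Gamma=2(n+1)^2$.

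**Remark 3.** The method of [1] cannot be tuned to be safe with a gap linear in $\varepsilon$. Take $\mathcal X=[-1,1]^2$ and $y=(x_1,cx_2)$, and minimize $-x_1+y_2$ subject to $y_1\le0$. That method applies $x\pm a\xi$, where $|\xi_i|\le\sqrt2$.

Let $|c|=\varepsilon/(\sqrt2a)$. Admissible errors can make the two readings of $y_2$ equal, and then the iterates do not depend on the sign of $c$. Consider a step with $|\xi_1|\ge1$ at which both probes are feasible. One probe has first coordinate at most $-2a$. For one sign of $c$, its gap is at least $2a+\varepsilon/(\sqrt2a)\ge2\sqrt\varepsilon$.

## IV. Convergence Analysis

### A. The Exploration Signal

Fix a convex body $K\subset\mathcal X$. By John's theorem [18], there are linear coordinates in which
$$B_2\subset K-K\subset\sqrt n\,B_2,$$
where $B_2$ is the Euclidean unit ball. We use these coordinates throughout this subsection. Put
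$$W=\mathcal X-\mathcal X\supset B_2,\qquad \omega(c)=\max_{x\in W}\langle c,x\rangle .$$

Let $\xi,\xi_1,\dots,\xi_q$ be independent standard Gaussian vectors in $\mathbb R^n$. We use the tail bound $\mathbb P(\|\xi\|_2>\sqrt n+a)\le e^{-a^2/2}$ and three published results.

- *Šidák's inequality* [19]. For finitely many linear functionals $\ell$, we have $\mathbb P(\max_\ell|\ell(\xi)|\le a)\ge\prod_\ell\mathbb P(|\ell(\xi)|\le a)$.
- *Talagrand's transport inequality* [20], applied to the Gaussian measure conditioned on a closed set $E$. It gives $\mathbb E\operatorname{dist}(\xi,E)^2\le2\log(1/\mathbb P(\xi\in E))$.
- *Symmetrization and contraction* [21, Chs. 4, 6]. For a bounded set $\mathcal C$ of sequences $c=(c_1,\dots,c_q)$ in $\mathbb R^n$,
$$\mathbb E\sup_{c\in\mathcal C}\sum_t\big(\mathbb E|\langle c_t,\xi_t\rangle|-|\langle c_t,\xi_t\rangle|\big)\le2\,\mathbb E\sup_{c\in\mathcal C}\sum_t\langle c_t,\xi_t\rangle. \tag{4}$$

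The product structure of $\mathcal X$ enters only through the next lemma.

**Lemma 1.** *For $j\ge0$, let $\lambda_j=\sqrt{8\log(5^d16^{j+1})}$. Then $\mathbb E\operatorname{dist}(\xi,\lambda_jW)^2\le n16^{-j}/4$.*

*Proof.* The set $W$ is the product of the symmetric bodies $W_i=\mathcal X_i-\mathcal X_i$. The polar of $W_i$ contains a $1/2$-net, in its own norm, with at most $5^d$ elements. Regard the elements of all these nets as functionals on $\mathbb R^n$. There are at most $n5^d$ of them.

By the net property, the gauge of $W_i$ is at most twice the maximum of $|\ell|$ over the $i$th net. Hence $\{x:\max_\ell|\ell(x)|\le1/2\}\subset W$.

Each $\ell$ is bounded by one on $W\supset B_2$, so $\ell(\xi)$ has variance at most one. Thus
$$\mathbb P(|\ell(\xi)|>\lambda_j/2)\le e^{-\lambda_j^2/8}=5^{-d}16^{-j-1}.$$
Šidák's inequality and $1-a\ge e^{-2a}$ for $0\le a\le1/2$ give $\mathbb P(\xi\in\lambda_jW)\ge\exp(-2n16^{-j-1})$. Talagrand's inequality now gives the claim. ∎

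For a sequence $c=(c_1,\dots,c_q)$, define
$$\Sigma(c)=\sum_t\|c_t\|_2,\qquad V(c)=\sum_{t<q}\omega(c_{t+1}-c_t).$$
Fix an absolute constant $C_0$ with $\frac12\sum_{j\ge0}2^{-j/2}\lambda_j\le C_0\sqrt d$, and put $\kappa=(50C_0\sqrt{dq})^{-1}$.

**Lemma 2.** *Let $\mathcal C=\{c:\Sigma(c)\le1,\ V(c)\le\kappa\}$. Then $\mathbb E\sup_{c\in\mathcal C}\sum_t\langle c_t,\xi_t\rangle\le1/25$.*

*Proof.* Expand both sequences in the orthonormal Haar basis in time. There is one constant coefficient, $\hat c_0=q^{-1/2}\sum_tc_t$. At each level $j$ with $q2^{-j}\ge2$, there are $2^j$ dyadic intervals $J$ of length $q2^{-j}$. Such an interval, with halves $J^-$ and $J^+$, has coefficient
$$\hat c_J=|J|^{-1/2}\Big(\sum_{t\in J^-}c_t-\sum_{t\in J^+}c_t\Big).$$
The coefficients $\hat\xi_0,\hat\xi_J$ are again standard Gaussian vectors, and
$$\sum_t\langle c_t,\xi_t\rangle=\langle\hat c_0,\hat\xi_0\rangle+\sum_J\langle\hat c_J,\hat\xi_J\rangle .$$
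The first term contributes at most $\sqrt{n/q}$ to the expected supremum.

For $c\in\mathcal C$, sums over the intervals of level $j$ satisfy
$$\sum_J\|\hat c_J\|_2\le\sqrt{2^j/q},\qquad\sum_J\omega(\hat c_J)\le\tfrac12\sqrt{q2^{-j}}\,\kappa .$$
The second bound follows by pairing the elements of $J^-$ with those of $J^+$. Moreover,
$$\langle\hat c_J,\hat\xi_J\rangle\le\lambda_j\,\omega(\hat c_J)+\|\hat c_J\|_2\operatorname{dist}(\hat\xi_J,\lambda_jW).$$
By Lemma 1, the largest of the $2^j$ distances has expectation at most $(2^jn16^{-j}/4)^{1/2}$. Level $j$ therefore contributes at most
$$\tfrac12\lambda_j2^{-j/2}\kappa\sqrt q+\tfrac12\,2^{-j}\sqrt{n/q}.$$
The total is at most $C_0\kappa\sqrt{dq}+2\sqrt{n/q}\le1/50+1/50$. ∎

*Proof of Theorem 1.* The supremum on the left of (4) is nonnegative, since $0\in\mathcal C$. By Lemma 2 its expectation is at most $0.08$, so it exceeds $1/4$ with probability at most $0.32$. Also, $\max_t\|\xi_t\|_2>7\sqrt n$ has probability at most $qe^{-18n}<0.01$. Fix a realization in which neither event occurs.

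Any nonzero sequence can be scaled into $\mathcal C$ by dividing it by $\Sigma+V/\kappa$. Hence
$$\sqrt{2/\pi}\,\Sigma(c)-\sum_t|\langle c_t,\xi_t\rangle|\le\tfrac14\big(\Sigma(c)+V(c)/\kappa\big).$$
Since $\sqrt{2/\pi}>3/4$, every sequence $c$ satisfies
$$\Sigma(c)\le2\sum_t|\langle c_t,\xi_t\rangle|+\frac{V(c)}{2\kappa}. \tag{5}$$

Because $\xi_t/(7\sqrt n)\in B_2\subset K-K$, we can choose $p_{2t-1},p_{2t}\in K$ with
$$p_{2t}-p_{2t-1}=\xi_t/(7\sqrt n).$$

Let $h_1,\dots,h_T$ satisfy the hypotheses of (2). By composing with linear functionals of norm one, we may assume that they are scalar. Let $c_t$ be the gradient of $h_{2t}$.

We have $|h_{2t}(p_{2t})|\le1$ and $|h_{2t}(p_{2t-1})|\le2$, so $|\langle c_t,\xi_t\rangle|\le21\sqrt n$. Also, $\omega(c_{t+1}-c_t)\le2\|h_{2t+2}-h_{2t}\|_{\mathcal X}\le4$, so $V(c)\le4q$. By (5), some $t$ has
$$\|c_t\|_2\le42\sqrt n+2/\kappa=O(\sqrt{nd}).$$
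Every $x\in K$ has $\|x-p_{2t}\|_2\le\sqrt n$. Therefore
$$|h_T(x)|\le T+|h_{2t}(x)|\le T+1+\sqrt n\,\|c_t\|_2=O(n\sqrt d).\qquad∎$$

### B. Tracking of the Optimal Cost

Assumptions 1–4 and condition (3) are in force in this subsection. We begin with two estimates, both of which also hold with $G$ in place of $F$.

First, $F^{(k)}$ changes by at most $2\varepsilon$ per step. Since $4T\varepsilon\le\delta$,
$$|F^{(k)}-F^{(k')}|\le\delta\ \text{ on }\mathcal X\qquad\text{whenever }|k-k'|\le2T. \tag{6}$$

Second, let $u,z\in\mathcal X$ with $|u-z|\le2\bar\rho$, and let $w=(u+z)/2$. Linearizing at $w$ shows that $y^{(k)}(w)$ is within $\varepsilon$ of the average of $y^{(k)}(u)$ and $y^{(k)}(z)$. By Assumption 1,
$$F^{(k)}(w)\le\tfrac12\big(F^{(k)}(u)+F^{(k)}(z)\big)+\delta. \tag{7}$$

**Lemma 3.** *Suppose that $K_j$ is a convex body contained in $B(z_j,\rho_j)$. Then [S2] has a solution. For any solution and every $k\in I_{j+1}$,*
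$$|\hat F_j-F^{(k)}|\le\delta,\qquad|\hat G_j-G^{(k)}|\le\delta\qquad\text{on }D_j. \tag{8}$$

*Proof.* On $B(z_j,3\rho_j)$, which contains $D_j$, the tangent maps at $z_j$ differ from the true maps by at most $9L\rho_j^2\le\varepsilon$. These tangent maps therefore solve [S2].

Let $h_t$ be the difference between any solution and the tangent maps. Then $\|h_t(p_t)\|\le4\varepsilon$ and $\|h_{t+1}-h_t\|_{\mathcal X}\le2\varepsilon$. Theorem 1 gives $\|h_T\|_{K_j}\le4\Gamma\varepsilon$. Since $h_T$ is affine, $\|h_T\|_{D_j}\le12\Gamma\varepsilon$.

Linearization adds $\varepsilon$, and drift during the next epoch adds at most $2T\varepsilon$. The total is at most $\delta$. ∎

The next lemma shows that the region on which the model is accurate always contains the nearby inputs that are feasible and not much worse than the center. Define
$$S_j^{(k)}=\{x\in B(z_j,2\rho_j):\ G^{(k)}(x)\le0,\ F^{(k)}(x)\le F^{(k)}(z_j)+26\Lambda\delta\}.$$

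**Lemma 4.** *The algorithm is well defined, and the following hold for every $j\ge0$.*

*(a) $K_j$ is a convex body with $z_j\in K_j\subset B(z_j,\rho_j)$. For every $k\in I_{j+1}$, the point $z_j$ is feasible at step $k$, and $S_j^{(k)}\subset D_j$.*

*(b) For every $k\in I_{j+1}$, each $x\in K_{j+1}$ is feasible at step $k$ and satisfies*
$$F^{(k)}(x)\le\min\{F^{(k)}(u):u\in B(z_j,\rho_j/4),\ G^{(k)}(u)\le0\}+28\Lambda\delta. \tag{9}$$

*Proof.* Dividing $f^{(k)}$ by $\Lambda$ preserves Assumption 1 and does not change the algorithm. We may therefore take $\Lambda=1$.

For $j=0$, Assumption 4, (3) and (6) show that all of $K_0$ is feasible during $I_0\cup I_1$. If $u\in B(z_0,2\rho_0)$, then $(u+z_0)/2\in K_0$, so $u\in D_0$. This proves (a) for $j=0$.

Now assume (a) for $j$. Fix $k\in I_{j+1}$, and write $F=F^{(k)}$ and $G=G^{(k)}$. Let $F_{\rm loc}$ be the minimum in (9), so that $F_{\rm loc}\le F(z_j)$.

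*Proof of (b).* Apply Assumption 3 at a minimizer in (9), with $t=9\delta$. By (3), this gives $x'\in B(z_j,\rho_j/2)$ with
$$G(x')\le-9\delta,\qquad F(x')\le F_{\rm loc}+9\delta.$$
Thus $x'\in S_j^{(k)}\subset D_j$, and by (8) it is admissible in [S3]. Hence $z_{j+1}$ exists, it lies in $K_{j+1}$, and
$$\hat F_j(z_{j+1})\le F_{\rm loc}+10\delta,\qquad F(z_{j+1})\le F(z_j)+11\delta,\qquad G(z_{j+1})\le-7\delta. \tag{10}$$
By (8) and [S4], every $x\in K_{j+1}$ has $G(x)\le0$ and $F(x)\le F_{\rm loc}+(10+17+1)\delta$. This is (b).

*Proof of (a) for $j+1$.* Let $k'\in I_{j+2}$. By (6) and (10), $G^{(k')}(z_{j+1})\le-6\delta$. Take $u\in S_{j+1}^{(k')}$, and put $w=(u+z_{j+1})/2$. By (6),
$$G(u)\le\delta,\qquad F(u)\le F(z_{j+1})+28\delta .$$
Then (7) and (10) give
$$G(w)\le-2\delta,\qquad F(w)\le F(z_{j+1})+15\delta\le F(z_j)+26\delta .$$
Also $|w-z_{j+1}|\le\rho_{j+1}\le\frac32\rho_j$, so $|w-z_j|\le2\rho_j$. It follows that $w\in S_j^{(k)}\subset D_j$.

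We may now apply (8) at $w$. It gives $\hat G_j(w)\le-\delta$ and $\hat F_j(w)\le\hat F_j(z_{j+1})+17\delta$. Hence $w\in K_{j+1}$, and so $u=2w-z_{j+1}\in D_{j+1}$.

Finally, $K_{j+1}$ is compact and convex. By continuity, $S_{j+1}^{(k')}$ contains a neighborhood of $z_{j+1}$ in $\mathcal X$. We have just shown that $K_{j+1}$ contains a half-size copy of this set, so it has nonempty interior. ∎

For nonlinear networks, (9) is only a local statement. A global bound needs one more assumption, an integrated Polyak–Łojasiewicz inequality on the feasible set.

**Assumption 5.** There is $\mu>0$ with the following property. For every $k$, every $x$ feasible at step $k$ and every $r\ge0$, some feasible $u\in B(x,r)$ satisfies
$$\sqrt{\operatorname{gap}^{(k)}(u)}\le\Big(\sqrt{\operatorname{gap}^{(k)}(x)}-\mu r\Big)_+ .$$

This assumption does not require convexity. It holds, for example, if $F^{(k)}$ and $G^{(k)}$ are convex and the gap of each feasible point is at least $4\mu^2$ times its squared distance to the solution set. In that case one moves toward the nearest solution.

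**Theorem 2.** *Under Assumptions 1–4 and condition (3), the algorithm has the following properties.*

*(i) $G^{(k)}(x^{(k)})\le0$ for every $k\ge0$.*

*(ii) If $L=0$, then for every $k\ge T\big(1+\lceil\log_{3/2}(4/r_0)\rceil\big)$,*
$$\operatorname{gap}^{(k)}(x^{(k)})\le420\,C_1\,\Lambda\,n\sqrt d\,\varepsilon .$$

*(iii) If $L>0$ and Assumption 5 holds, then for all sufficiently large $k$,*
$$\operatorname{gap}^{(k)}(x^{(k)})=O\big(\Lambda n\sqrt d\,\varepsilon+\Lambda^2n^2d\,L\mu^{-2}\varepsilon\big),$$
*with an absolute implied constant.*

*Proof.* Part (i) follows from Lemma 4(b) and the feasibility of $K_0$ during $I_0$.

For (ii), note that $B(z_j,\rho_j/4)=\mathcal X$ once $\rho_j\ge4$. Then (9) bounds the gap by $28\Lambda\delta=420\Lambda\Gamma\varepsilon$.

For (iii), consider $j$ large enough that $\rho_j=\bar\rho$. Assumption 3 with $t=\delta$, together with (6), gives $|F_*^{(k)}-F_*^{(k')}|\le2\Lambda\delta$ for $|k-k'|\le2T$. Put
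$$E_j=3\Lambda\delta+\max_{k\in I_j}\max_{x\in K_j}\operatorname{gap}^{(k)}(x).$$
Then $\operatorname{gap}^{(k)}(z_j)\le E_j$ for $k\in I_{j+1}$. Assumption 5 and (9) yield
$$E_{j+1}\le\Phi(E_j),\qquad \Phi(E):=(\sqrt E-\zeta)_+^2+\eta,$$
where $\zeta=\mu\bar\rho/4$ and $\eta=31\Lambda\delta$.

Let $E_*=\eta+4\eta^2/\zeta^2$. The map $\Phi$ is nondecreasing, and for $E\ge E_*$,
$$\Phi(E)\le(E-\zeta\sqrt E)_++\eta\le\max\{E-\eta,\ \eta\}.$$
So $E_j$ enters $[0,E_*]$ after finitely many epochs and stays there. Substituting $\zeta^2=\mu^2\varepsilon/(144L)$ gives the bound. ∎

## V. Limits of Model-Free Tracking

Call a controller *safe* for a class of networks if all its inputs are feasible for every network in the class and every admissible error sequence. A randomized controller must achieve this with probability one.

The hard instances have a common form. The input is $(s,u)\in[-1,1]\times U$, where $U$ is a symmetric convex body. The output is a scalar linear function of $u$, with
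$$\|y^{(k)}\|_U\le1,\qquad\|y^{(k+1)}-y^{(k)}\|_U\le\varepsilon .$$
The known functions do not vary with time:
$$f=-\Lambda s/2,\qquad g=\max\{s+y,\ \chi(u)-1\}, \tag{11}$$
where $\chi$ is a seminorm.

The point $(-1,0)$ has $G^{(k)}=-1$ and gap at most $\Lambda$. Assumptions 1–4 therefore hold with $L=0$, $\gamma=1/2$, and a radius $r_0$ that does not depend on $\varepsilon$ or on the unknown map. If $(s,u)$ is feasible and $u^*\in U$ has $\chi(u^*)\le1$, then comparison with the feasible point $(-y^{(k)}(u^*),u^*)$ gives
$$\operatorname{gap}^{(k)}(s,u)\ge\tfrac\Lambda2\big(y^{(k)}(u)-y^{(k)}(u^*)\big). \tag{12}$$

**Theorem 3.** *There are absolute constants $c_0>0$ and $n_0$ such that the following hold for all $n\ge n_0$, $\Lambda\ge1$ and $0<\varepsilon\le n^{-3/2}$.*

*(a) Let $U=[-1,1]^{n-1}$ and $\chi=0$, and let the measurements be exact. For every safe controller, randomized or not, there is a network, fixed in advance, on which*
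$$\mathbb E\limsup_k\operatorname{gap}^{(k)}(x^{(k)})\ge c_0\Lambda n\varepsilon .$$

*(b) For every $1\le d\le n$, there are $\chi$ and a product $U$ of bodies of dimension at most $d$ with the following property. For every safe deterministic controller, there are a network and errors bounded by $\varepsilon$ for which*
$$\limsup_k\operatorname{gap}^{(k)}(x^{(k)})\ge c_0\Lambda n\sqrt{d/\log n}\;\varepsilon .$$

### A. Scalar Subsystems

*Proof of Theorem 3(a).* Let $\nu=n-1$ and $\tau=\lfloor\nu/4\rfloor$. Divide time into consecutive windows with local times $t=0,\dots,2\tau$ and shared endpoints. In each window, independently draw $c$ uniformly from the Euclidean sphere of radius $\nu^{-1/2}$, and set
$$y_t(u)=\varepsilon\min\{t,2\tau-t\}\,\langle c,u\rangle .$$
This is admissible because $\|c\|_1\le1$. Comparison with a Gaussian vector gives $\mathbb E\|c\|_1\ge\sqrt{2/\pi}$.

Condition on the controller's random seed and on the earlier windows. Orthonormalize the inputs $u_1,\dots,u_\tau$ as they are applied, supplying a new direction by a fixed rule whenever an input lies in the previous span. This gives orthonormal vectors $e_1,\dots,e_\tau$, with $e_t$ determined by $\langle c,e_1\rangle,\dots,\langle c,e_{t-1}\rangle$.

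Given these values, the remaining component of $c$ is uniform on a sphere in the orthogonal complement. By induction, $\mathbb E\langle c,e_t\rangle^2=\nu^{-2}$. Since $u_\tau$ lies in the span of the $e_t$ and $\|u_\tau\|_2\le\sqrt\nu$,
$$\mathbb E|\langle c,u_\tau\rangle|\le\sqrt{\tau/\nu}\le1/2 .$$

By (12), the expected gap at local time $\tau$ is at least
$$\tfrac\Lambda2\varepsilon\tau\big(\sqrt{2/\pi}-\tfrac12\big)\ge\Lambda\varepsilon\tau/8 .$$
The gaps are bounded, so the reverse Fatou lemma gives the same bound for the expected limit superior. Some fixed sequence of vectors $c$ then attains it. ∎

**Remark 4.** Suppose instead that the map $y^{(k)}$ is revealed after step $k$. As in [9], one can minimize $F^{(k)}$ subject to $G^{(k)}\le-2\varepsilon$ and apply the result at step $k+1$. This is safe, and two uses of Assumption 3 bound its gap by $8\Lambda\varepsilon$.

The order cannot be improved. In (11) with $y\equiv0$, the possibility of an unannounced offset $\varepsilon$ forces $s\le-\varepsilon$, which costs $\Lambda\varepsilon/2$. This gives the first row of the table.

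### B. Subsystems of Higher Dimension

The proof of part (b) lets the network drift for much longer than $n$ steps while every reading stays at zero.

Let $b\le\nu$ be powers of two. Split the standard basis of $\mathbb R^\nu$ into groups of size $b$, and let $\mathcal P$ be the set of the $\nu/b$ associated orthogonal projections. Define $\mathcal P'$ in the same way from the orthonormal Walsh–Hadamard basis, whose entries are $\pm\nu^{-1/2}$. Every $\Pi\in\mathcal P'$ has all its diagonal entries equal to $b/\nu$. Matrix norms below are spectral unless marked otherwise.

We use the Hanson–Wright inequality [22]. For a standard Gaussian vector $v$, a matrix $H$ and an absolute constant $c'>0$,
$$\mathbb P\big(|v^{\mathsf T}Hv-\operatorname{tr}H|>a\big)\le2\exp\big(-c'\min\{a^2/\|H\|_F^2,\ a/\|H\|\}\big).$$

**Lemma 5.** *There is an absolute constant $C_2\ge1$ such that the following holds for large $\nu$ and $b\ge\log\nu$. Put $M=\nu^5$ and $\beta=C_2\sqrt{b\log\nu}$. There are vectors $v_1,\dots,v_M$ spanning $\mathbb R^\nu$, with $\|v_j\|_2^2\le2\nu$, such that for every $\Pi\in\mathcal P\cup\mathcal P'$ and every matrix $A$ with $\|A\|\le2$, all but at most $2\nu^3$ indices $j$ satisfy*
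$$\big|v_l^{\mathsf T}\Pi Av_j-\mathbf 1_{l=j}\operatorname{tr}(\Pi A)\big|\le\beta\qquad\text{for all }l. \tag{13}$$

*Proof.* Take independent standard Gaussian vectors. With probability tending to one, they span $\mathbb R^\nu$ and satisfy $\|v_l\|_2^2\le2\nu$ and $\|\Pi v_l\|_2\le6\sqrt b$ for all $l$ and $\Pi$. The last bound uses $b\ge\log\nu$.

Fix $\Pi$ and $A$. Call $j$ *left-bad* if the left side of (13) exceeds $\beta/2$ either for $l=j$, or for some $l<j$ with $\|\Pi v_l\|_2\le6\sqrt b$.

Condition on $v_1,\dots,v_{j-1}$. Each relevant term with $l<j$ is Gaussian with standard deviation at most $12\sqrt b$. For $l=j$, apply Hanson–Wright with $\|\Pi A\|_F\le2\sqrt b$ and $\|\Pi A\|\le2$, noting that $\beta\ge C_2\log\nu$. For large $C_2$, the conditional probability that $j$ is left-bad is thus at most $1/(eM)$.

The probability of having at least $\nu^3$ left-bad indices is therefore at most
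$$\binom M{\nu^3}(eM)^{-\nu^3}\le e^{-\nu^3}.$$
Define *right-bad* using $l>j$. Revealing the vectors in reverse order gives the same bound.

The ball $\{\|A\|\le2\}$ contains a $1/(2\nu)$-net with at most $(9\nu)^{\nu^2}$ elements. Take a union bound over this net, the at most $2\nu$ projections, and the two kinds of bad index. The total failure probability tends to zero.

Finally, replacing $A$ by a nearest element of the net changes the left side of (13) by at most $2\le\beta/2$. ∎

*Proof of Theorem 3(b).* Let $\nu$ be the largest power of two with $2\nu+1\le n$, and let $b$ be the largest power of two with $b\le\min\{d,\nu\}$. Unused inputs are padded with intervals that play no role. Put
$$\theta=C_2\sqrt{(\log\nu)/b}.$$
If $\theta>1/4$, then $d=O(\log n)$ and part (a) suffices, after decreasing $c_0$. Assume that $\theta\le1/4$. Lemma 5 then applies, and $\theta=\beta/b$.

*The instance.* Let $Z=\operatorname{conv}\{\pm v_1,\dots,\pm v_M\}$. The input, apart from $s$, is a pair $(u,u')$ in
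$$U=\Big(\sum_{\Pi\in\mathcal P}\Pi Z\Big)\times\Big(\sum_{\Pi\in\mathcal P'}\Pi Z\Big).$$
With $u'$ written in Walsh–Hadamard coordinates, $U$ is a product of $b$-dimensional convex bodies. It contains every pair $\pm(v_j,v_j)$. Set $\chi(u,u')=\nu\|u-u'\|_2$.

Run the controller with all measurements equal to zero. The zero network is admissible and the controller is safe, so the resulting inputs satisfy $\|u_t-u_t'\|_2\le1/\nu$. We construct another network that is consistent with the same measurements.

Put
$$\ell=\nu/8,\qquad R=\lfloor1/(4\theta)\rfloor,\qquad\tau=R\ell .$$
Then $R\le\sqrt b$ and $\nu/(64\theta)\le\tau\le\nu^{3/2}/8$. Work in one window, with local times $t=0,\dots,2\tau$.

*Functionals that miss the probes.* For $r=0,\dots,2R$, let $P_r$ be the orthogonal projection onto the complement of the span of the inputs $u_t$ in the window with $|t-r\ell|\le\ell$. Its rank is at least $\nu/2$. Define
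$$Q_r=\frac{\nu}{\operatorname{rank}P_r}\,P_r,\qquad A_r'=\operatorname{diag}(Q_r),\qquad A_r=Q_r-A_r'.$$
Both $Q_r$ and $A_r'$ lie between $0$ and $2I$, so $\|A_r\|,\|A_r'\|\le2$. The matrix $A_r$ has zero diagonal, and $A_r'$ is diagonal with trace $\nu$. Hence
$$\operatorname{tr}(\Pi A_r)=0\quad(\Pi\in\mathcal P),\qquad\operatorname{tr}(\Pi A_r')=b\quad(\Pi\in\mathcal P'). \tag{14}$$
This is the purpose of the two bases: the traces in (14) do not depend on $r$, whatever the controller does.

There are at most $(2R+1)\,2\nu/b\le6\nu$ pairs of a projection and a matrix in (14). Since $12\nu^4<M$, some index $j$ satisfies (13) for all of them. Write $v=v_j$, and define
$$\psi_r(u,u')=\frac1\nu\big(u^{\mathsf T}A_rv+u'^{\mathsf T}A_r'v\big).$$
Summing (13) over the projections and using (14) gives
$$\|\psi_r\|_U\le1+2\theta\le\tfrac32,\qquad\|\psi_{r+1}-\psi_r\|_U\le4\theta,\qquad\psi_r(v,v)\ge1-2\theta\ge\tfrac12. \tag{15}$$

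*The network.* Extend $\psi_r$ to real $r\in[0,2R]$ by linear interpolation, and set
$$y_t=\frac\varepsilon3\min\{t,2\tau-t\}\,\psi_{t/\ell}.$$
By (15), $\|y_t\|_U\le\varepsilon\tau/2\le1$, and
$$\|y_{t+1}-y_t\|_U\le\frac\varepsilon3\Big(\frac32+\tau\,\frac{4\theta}\ell\Big)\le\varepsilon .$$
The map vanishes at both ends of the window, so windows can be concatenated.

For both integers $r$ adjacent to $t/\ell$, we have $\psi_r(u_t,u_t)=u_t^{\mathsf T}Q_rv/\nu=0$. Therefore
$$|y_t(u_t,u_t')|\le\frac{\varepsilon\tau}{3}\cdot\frac{2\|v\|_2\,\|u_t-u_t'\|_2}{\nu}\le\varepsilon .$$
Zero is thus an admissible measurement at every step, and the controller applies the same inputs as before.

At local time $\tau$, the applied input has output at least $-\varepsilon$. By (15), the point $(-v,-v)$ has output at most $-\varepsilon\tau/6$. By (12), the gap is at least $\frac\Lambda2\varepsilon(\tau/6-1)$. This occurs in every window, and
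$$\tau\ge\frac{\nu}{64\theta}=\Omega\big(n\sqrt{d/\log n}\big).\qquad∎$$

## VI. Model-Free Real-Time Optimal Power Flow

In the application of [1], each of $N_{der}$ devices controls its active and reactive power. Thus $d=2$ and $n=2N_{der}$. Let $\mathcal X_i$ be the rated operating region of device $i$, and let $y$ collect the voltage magnitudes and the feeder-head power, with the maximum norm. Let $g$ be the largest violation among the voltage limits and the current device limits. The quadratic tracking cost meets the Lipschitz condition after it is rescaled and extended linearly outside the operating range.

For the linearized power-flow model, suppose that Assumptions 1–4 and (3) hold. Theorem 2 then keeps every voltage within its limits at every step. After the transient, the cost gap is $O(\Lambda N_{der}\varepsilon)$, and the number of monitored buses does not enter the bound separately. Theorem 3(a) shows that this order cannot be improved over general linear networks with devices of this size, although a particular feeder may be easier.

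For the AC equations, parts (i) and (iii) of Theorem 2 apply on an operating region where their assumptions hold. Those assumptions must be checked for the feeder in question. Abrupt topology changes and large steps in the reference signal violate the drift bounds and are not covered.

## VII. Conclusions and Future Work

Under Assumptions 1–4 and for small $\varepsilon$, a drifting affine network can be optimized without a model and without any constraint violation, at a loss linear in $\varepsilon$. Relative to model-based control, the worst-case price is a factor $\Theta(n)$ for subsystems of bounded dimension. For deterministic controllers and general $d$, it lies between the orders $n\sqrt{d/\log n}$ and $n\sqrt d$.

Several questions remain. We have not closed the factor $\sqrt{\log n}$, or decided whether randomization helps when $d$ is large. The dependence on $n$ in the nonlinear bound is not claimed to be optimal. The most useful next step would be a computationally light, distributed controller with the same guarantees, which could then be tested on realistic feeders.
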